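# Discounted Repeated Matrix Games with Two Objectives, or Two Types, Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an agent with vector-valued costs can keep its expected return in a target set against every opponent. This property, satisfiability, is the goal that Blackwell approachability relaxes. We prove that it is undecidable with one state, two objectives, a known rational cost matrix and any fixed rational discount factor. The same holds for the sign of the discounted value of an Aumann–Maschler repeated game with two types. We also construct a target that is satisfiable, but not by any computable policy, and a two-type game in which neither player has a computable optimal strategy. With a finite horizon, satisfiability is PSPACE-hard, and it is PSPACE-complete up to an accuracy given in binary. These results follow from one simulation theorem, which embeds the value function of a pushdown decision process in the Pareto frontier of a repeated matrix game.

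## 1 Introduction

Can a player who knows a game completely work out what it is able to guarantee? With one objective it can. A matrix game is a linear program, and a discounted Markov game is solved by finitely many equations (Shapley, 1953). With several objectives the player names a target set of acceptable returns, and "guarantee" has two readings. The target is *satisfiable* if one policy keeps the expected return of an episode inside it against every opponent. It is *approachable* if the average return over many episodes can be driven to it (Blackwell, 1956).

Yu, Tian, Zhang and Sra (2021) formulated both notions for competitive reinforcement learning (RL) and gave efficient algorithms for the second. Averaging, however, lets one episode pay for a violation in another. A policy that is deployed only once needs the first notion. So we ask: *Given the game, can we tell whether a target is satisfiable?* We cannot, even when the game is a single matrix with two costs in each entry.

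One could hope to avoid the decision problem: *If the target is known to be satisfiable, can we play a policy that satisfies it?* The answer is again negative, however much computation is allowed.

Both answers carry over to the repeated games with incomplete information of Aumann and Maschler (1995). There, a coin selects one of two matrices and only one player sees the outcome. The long-run value has a closed form, and approachability gives the uninformed player an explicit optimal strategy. We show that neither fact has an effective exact counterpart under discounting.

Undecidability proofs for planning normally store a machine in the states, in a high-dimensional belief, or in many objectives. None of these is available here. The only state variable is a point on one convex curve in the plane. Table 1 compares the neighboring problems.

**Table 1: Exact guarantees in known games.**

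| Problem | Decision | Solution |
|---|---|---|
| One objective, discounted Markov game | decidable | stationary policy |
| Approaching a polyhedron in a repeated game | decidable | Blackwell's strategy |
| Two objectives, discounted, turn-based, many states | decidable | polygonal frontier |
| Two objectives, discounted, simultaneous moves, one state (**this work**) | undecidable | possibly no computable policy |

**Summary of our contributions.**

- We realize recursively defined convex curves as Pareto frontiers of repeated matrix games (Theorem 2). We then store a pushdown decision process in such a curve (Theorem 3).
- Satisfiability and the value threshold problem for two-type games are undecidable. One fixed game suffices if the target, or the prior and threshold, form the input (Theorem 4).
- Satisfying policies need not be computable. Neither need the optimal strategies of either player in a two-type game (Theorem 5).
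- The finite-horizon problem is PSPACE-complete up to an accuracy given in binary (Theorem 6).

### 1.1 Related Work

**Approachability in RL.** Yu et al. (2021) and Miryoosefi and Jin (2022) learn to approach a target in an unknown vector-valued Markov game. Our results concern the stronger requirement of satisfiability and do not conflict with their rates.

**Discounted games with vector payoffs or incomplete information.** Mayberry (1967) found a two-type game whose discounted value has a kink at every rational prior. Sorin (2002) describes the recursive structure of these games and their duality with vector payoffs. Kamble, Loiseau and Walrand (2024) characterize the optimal vector guarantees by a set-valued recursion and approximate them to any accuracy. We use that recursion, along with the self-generation idea of Abreu, Pearce and Stacchetti (1990). We know of no earlier undecidability result for this model.

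**Multi-objective stochastic games.** For turn-based games, Chen et al. (2013) prove PSPACE-hardness with many objectives, and undecidability when the agent may not randomize. Brenguier and Forejt (2016) show that two discounted objectives give a polygonal frontier and a decidable problem. Ashok et al. (2020) approximate the frontier for reachability objectives. Our games allow randomization and have one state, but moves are simultaneous.

**Undecidability in planning.** Threshold problems are undecidable for partially observable Markov decision processes (MDPs) (Madani, Hanks and Condon, 2003), for recursive MDPs (Etessami and Yannakakis, 2015), and for non-rectangular robust MDPs (arXiv:2612.22698). From Etessami and Yannakakis we take the idea of pushing a word on a stack and then evaluating it by an automaton. Encoding word functions as self-similar real functions goes back at least to Culik and Karhumäki (1994). Our contribution is to make one repeated matrix game carry out such computations.

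**Computable strategies.** Nachbar and Zame (1996) and Dargaj and Simonsen (2020) give computable strategies in repeated games that have no computable best response. There the hard computation is placed in a chosen strategy. In Theorem 5 the only data are two rational matrices.

## 2 Background and Problem Setup

### 2.1 Vector-valued Repeated Games

**Model.** A game consists of finite action sets $\mathcal A,\mathcal B$ and a cost matrix $\mathbf r:\mathcal A\times\mathcal B\to\mathbb Q^2$. It is a vector-valued Markov game with one state and two objectives. Fix a rational discount factor $\gamma\in(0,1]$. The horizon $H$ may be infinite only if $\gamma<1$. Vector inequalities are coordinatewise, and $\mathbf 1=(1,1)$.

**Interaction protocol.** At step $h$ the agent and the opponent simultaneously choose $a_h$ and $b_h$. Both actions are then observed. Their policies $\mu,\nu$ map histories to mixed actions, and the return is
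$$\mathbf V^{\mu,\nu}=\mathbb E_{\mu,\nu}\sum_{h=1}^H\gamma^{h-1}\mathbf r(a_h,b_h).$$
Yu et al. write their definitions for Markov policies. We allow history dependence, as is standard for repeated games. With one state a Markov agent could not react to the opponent at all, and its problem would be a linear program.

**Satisfiability.** A policy $\mu$ *guarantees* $\mathbf z\in\mathbb R^2$ if $\mathbf V^{\mu,\nu}\le\mathbf z$ for all $\nu$. If some policy does, the target $\{\mathbf x:\mathbf x\le\mathbf z\}$ is satisfiable. Let $X_H$ be the set of such $\mathbf z$.

**Computable policies.** A policy of the agent is *computable* if an algorithm can approximate, to any requested accuracy, the probability that it plays $a_1,\dots,a_h$ against $b_1,\dots,b_{h-1}$. The definition for the opponent is symmetric. It covers every probabilistic Turing machine that produces each move almost surely. Indeed, enumerating coin sequences gives convergent lower bounds on finitely many probabilities that sum to one.

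### 2.2 Recursion and Incomplete Information

A *plan* $\xi$ maps each finite sequence of opponent actions to a mixed action. Extend $\mathbf r$ linearly, and define
$$\Phi(Y)=\{\mathbf z:\ \text{some }\xi\in\Delta(\mathcal A)\text{ has }\mathbf z\in\mathbf r(\xi,b)+\gamma Y\text{ for all }b\}.$$
The next lemma is standard.

**Lemma 1.**

1. We have $\mathbf z\in X_H$ if and only if some plan satisfies $\sum_{h=1}^H\gamma^{h-1}\mathbf r(\xi(b_{<h}),b_h)\le\mathbf z$ for every sequence $(b_h)$. A computable policy guaranteeing $\mathbf z$ yields a computable such plan.
2. We have $X_0=\mathbb R_+^2$ and $X_{H+1}=\Phi(X_H)$.
3. Let $\gamma<1$ and $C=\max\|\mathbf r\|_\infty/(1-\gamma)$. Then $X_\infty$ is closed, $X_H+\gamma^HC\mathbf 1\subseteq X_\infty$, and $X_\infty+\gamma^HC\mathbf 1\subseteq X_H$.

**Two-type games.** In the game $\Gamma(\mathbf p)$, nature draws $i\in\{1,2\}$ with probability $p_i$ and tells only the opponent. The agent pays coordinate $i$ of the return and observes only actions. The value is
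$$\operatorname{val}_H(\mathbf p)=\min_\mu\sum_i p_i\sup_\nu V_i^{\mu,\nu}=\min_{\mathbf z\in X_H}\mathbf p\cdot\mathbf z .$$
We omit the subscript when $H=\infty$. An opponent strategy $(\nu^1,\nu^2)$ is optimal if $\sum_ip_iV_i^{\mu,\nu^i}\ge\operatorname{val}(\mathbf p)$ for every $\mu$. Both players have optimal strategies (Sorin, 2002). We use the same definitions for unnormalized weights $\mathbf p\ge\mathbf 0$.

**Normalization.** When $H=\infty$, subtracting $(1-\gamma)\mathbf z$ from every entry moves the target $\mathbf z$ to $\mathbf 0$. Multiplying $r_i$ by $2p_i$ turns a positive prior into the fair one. Neither operation changes the optimal strategies.

## 3 From Recursive Frontiers to Matrix Games

A *frontier* is a convex function $F:[0,R]\to\mathbb R$, with $R$ a positive integer, such that $F(R)=0$ and all slopes lie in $[-2,-\tfrac12]$. Set $F=0$ beyond $R$, and write
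$$\mathbf F(x)=(x,F(x)),\qquad X(F)=\{\mathbf z:z_1\ge0,\ z_2\ge F(z_1)\}.$$
We will describe $F$ by letting its values on one interval depend on its values elsewhere.

**Rules.** A *rule* for $F$ on a rational interval $J$, with $l\ge0$ *calls* and *weight* $\omega_J$, is an identity
$$F(x)=\min_{y:\,(x,y)\in D}\Psi\bigl(x,y,F(y_1),\dots,F(y_l)\bigr)\qquad(x\in J)\tag{3.1}$$
with the following properties.

- The set $D\subseteq J\times[0,R]^l$ is a rational polytope.
- The function $\Psi(x,y,v)$ is a maximum of finitely many rational affine functions. In each, the coefficients of $v_1,\dots,v_l$ are nonnegative and sum to at most $\omega_J$.
- For each endpoint of $J$, the rule lists a rational minimizer $y$ and the values $F(y_j)$, which must be rational.

Let $\Pi_J$ be the polytope of tuples $\bigl((x,t),(y_1,v_1),\dots,(y_l,v_l)\bigr)$ satisfying
$$(x,y)\in D,\qquad t\ge\Psi(x,y,v),\qquad t,v_1,\dots,v_l\in[0,F(0)].$$
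We call $(x,t)$ the *head* of the tuple and $(y_j,v_j)$ its $j$-th *call*. A minimizer in (3.1) gives a *tight point* $(\mathbf F(x),\mathbf F(y_1),\dots,\mathbf F(y_l))\in\Pi_J$.

**The game.** Suppose that $0=\tau_0<\dots<\tau_K=R$ and that $F$ has a rule on each $J_k=[\tau_{k-1},\tau_k]$. Write $\Pi_k$ for its polytope, $\omega_k$ for its weight, and $\pi_k^-,\pi_k^+$ for the listed tight points at the left and right endpoints.

- **Rows.** A row is a pair $a=(k,\pi)$, where $\pi$ is a vertex of $\Pi_k$. Let $\mathbf z(a)$ be the head of $\pi$. The row selects a point in every polytope:
$$\pi^{k'}(a)=\pi_{k'}^+\ \ (k'<k),\qquad \pi^k(a)=\pi,\qquad \pi^{k'}(a)=\pi_{k'}^-\ \ (k'>k).$$
- **Columns.** There is a column $b=(k,j)$ for each call of each rule, and $\mathbf y(a,b)$ is the $j$-th call of $\pi^k(a)$. Two further *anchor* columns have $\mathbf y(a,b)=\mathbf F(0)$ and $\mathbf y(a,b)=\mathbf F(R)$.
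- **Costs.** We set $\mathbf r(a,b)=\mathbf z(a)-\gamma\,\mathbf y(a,b)$.

The matrix is rational and is computed from the rules alone.

**Theorem 2.** *If $\omega=\sum_k\omega_k\le\gamma/8$, then for every finite $H$,*
$$X(F)\ \subseteq\ X_H\ \subseteq\ X(F)-\bigl(0,\omega^HF(0)\bigr).\tag{3.2}$$
*Hence $\bigcap_{H<\infty}X_H=X(F)$, and $X_\infty=X(F)$ when $\gamma<1$.*

The agent announces a point of the frontier together with the calls that justify it. The opponent chooses one call to audit. The agent could cheat in two ways. It could mix rules from different intervals, but convexity of $F$ makes this useless. It could also misreport its current target. The anchors exclude misreports in one direction, and the small weight makes the other direction unprofitable.

## 4 Storing a Stack in a Frontier

A *stack system* has an alphabet $\Sigma=\{0,\dots,q-1\}$ and registers $0,\dots,m$. Given $\kappa\in(0,1)$, it defines functions $c_i:\Sigma^*\to[-1,1]$ by
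$$c_i(\varnothing)=\rho_i,\qquad c_i(\sigma w)=\kappa\max_{\alpha\in\mathcal D_{i\sigma}}\sum_{j,\ |u|\le2}\alpha_{ju}\,c_j(uw).\tag{4.1}$$
Here $\varnothing$ is the empty word, $\rho_i\in[-1,1]$ is rational, and $\mathcal D_{i\sigma}$ is a nonempty finite set of rational probability vectors. The solution exists and is unique by contraction. We reserve register $0$ for the zero function, setting $\rho_0=0$ and $c_0(\sigma w)=\kappa c_0(w)$.

Equation (4.1) is the Bellman equation of a pushdown MDP with discount $\kappa$. Its moves replace the top stack letter $\sigma$ by a word $u$. We fix
$$N=q+4,\qquad M=m+4,\qquad \epsilon=\frac{\gamma}{32MN^2},\qquad\kappa=\epsilon^2,\qquad\eta=\frac1{8MN}.\tag{4.2}$$

**Theorem 3.** *From a stack system one can compute a game that satisfies the conclusions of Theorem 2 for a frontier $F$ with the following property. For every register $i$ and word $w$ one can compute a rational point $\mathbf z_{i,w}=(x_{i,w},t_{i,w})$ and a positive rational prior $\mathbf p_{i,w}$ such that*
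$$F(x_{i,w})=t_{i,w}+\tfrac\eta2\,\epsilon^{|w|}c_i(w),\tag{4.3}$$
*and $\mathbf F(x_{i,w})$ minimizes $\mathbf p_{i,w}\cdot\mathbf z$ over $X(F)$. If each equation (4.1) has a bounded number of terms, these computations take polynomial time.*

Each register occupies one block of the frontier. Each block contains a scaled copy of its own pattern for every letter. Popping a letter moves into such a copy, and pushing a letter moves out of it.

## 5 Undecidability

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$. For every recursively enumerable (r.e.) set $E$ of positive integers, there are a game and computable sequences of rational targets $\mathbf z_n$ and priors $\mathbf p_n$ such that*
$$n\notin E\iff\mathbf z_n\in X_\infty\iff\operatorname{val}(\mathbf p_n)\le\mathbf p_n\cdot\mathbf z_n .$$
*In particular, with the game as input, each of the questions "$\mathbf 0\in X_\infty$?" and "$\operatorname{val}(\tfrac12,\tfrac12)\le0$?" is co-r.e.-complete.*

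*For $\gamma=1$, the first equivalence holds with $\bigcap_{H<\infty}X_H$ in place of $X_\infty$.*

**Remark.** Approachability does not help with the decision. In the games with $\gamma=1$, one point lies in every $X_H$. So for each $\boldsymbol\theta\ge\mathbf 0$, the one-shot game $\boldsymbol\theta\cdot\mathbf r$ has value at most zero. Every target $\mathbf z\ge\mathbf 0$, including each $\mathbf z_n$, therefore meets Blackwell's half-space condition at every horizon.

### 5.1 Policies That No Algorithm Can Play

Undecidability alone leaves open that every satisfiable target has a simple satisfying policy. The next theorem excludes this.

**Theorem 5.** *Fix a rational $\gamma\in(0,1)$ and let $H=\infty$.*

1. *There is a game in which some policy guarantees $\mathbf 0$, but no computable policy does.*
2. *There is a game such that neither player has a computable optimal strategy in $\Gamma(\tfrac12,\tfrac12)$.*

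Part 1 also bears on the constrained problem that Yu et al. solve for fixed opponents: minimize one cost while keeping another below a threshold. In our game the constraint on the first cost is strictly feasible, and the constrained optimum against an adversary is attained. Still, no algorithm attains it.

## 6 Application to Finite Horizons

**Theorem 6.** *Fix a rational $\gamma\in(0,1]$. Given a game, a rational $\mathbf z$, a horizon $H$ in unary and a rational $\delta>0$ in binary, it is PSPACE-complete to distinguish $\mathbf z\in X_H$ from $\mathbf z+\delta\mathbf 1\notin X_H$. If $\gamma<1$, the same holds with $H=\infty$. Exact finite-horizon satisfiability and computing $\operatorname{val}_H$ are PSPACE-hard.*

For one objective and fixed $\gamma<1$, value iteration reaches accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$. For two objectives, discretizing the frontier gives time polynomial in $1/\delta$ (Kamble et al., 2024). Theorem 6 shows that this cannot be improved to a polynomial in $\log(1/\delta)$ unless $\mathrm P=\mathrm{PSPACE}$.

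## 7 Conclusion and Future Work

A second objective lets a repeated matrix game simulate a pushdown decision process. As a result, its exact guarantees cannot be decided, and its optimal policies may be impossible to execute. Some relaxation, such as a tolerance or an average over episodes, is therefore necessary for any general algorithm.

Our results concern exact or exponentially accurate guarantees, and our matrices are large. It remains open whether satisfiability is decidable when one player has only two actions. It is also open for regret against two fixed actions, where $r_1-r_2$ depends only on the opponent's move.

## A Proof for Section 2

**Proof of Lemma 1.** Suppose $\mu$ guarantees $\mathbf z$. Let $\xi(b_{<h})$ be the law of $a_h$ when the opponent plays the fixed sequence $b_{<h}$. Testing $\mu$ against fixed sequences gives the inequality in part 1. This plan is computable if $\mu$ is.

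Conversely, suppose the agent follows a plan. Given the past and $b_h$, the expected cost at step $h$ is $\mathbf r(\xi(b_{<h}),b_h)$. So every $\mathbf V^{\mu,\nu}$ is an average of the sums in part 1.

Part 2 holds because a plan consists of a first mixed action and an arbitrary continuation plan for each $b$. For part 3, plans form a compact set in the product topology, and each discounted sum is continuous in the plan. Hence $X_\infty$ is closed. The two inclusions follow by bounding the tail by $\gamma^HC$. ∎

## B Proofs for Section 3

Write $X=X(F)$. Extend $\mathbf z(\cdot)$, $\pi^k(\cdot)$ and $\mathbf y(\cdot,b)$ linearly to mixed actions. By convexity, $\pi^k(\xi)\in\Pi_k$ for every mixed action $\xi$.

**Proof of Theorem 2.** For $x\in J_k$, write a tight point with head $\mathbf F(x)$ as a convex combination of vertices of $\Pi_k$. The corresponding mixed action has $\mathbf z(\xi)=\mathbf F(x)$ and $\mathbf y(\xi,b)\in X$ for all $b$. Thus $\mathbf F(x)\in\Phi(X)$. Since $\Phi(X)$ is upward closed, $X\subseteq\Phi(X)$. As $\Phi$ is monotone and $X\subseteq X_0$, we obtain $X\subseteq X_H$.

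For the other inclusion we prove the following claim.

> If $Y\subseteq\mathbb R_+^2$, $\delta\ge0$ and $Y+(0,\delta)\subseteq X$, then $\Phi(Y)\subseteq\mathbb R_+^2$ and $\Phi(Y)+(0,\omega\delta)\subseteq X$.

Take $\hat{\mathbf z}\in\Phi(Y)$, witnessed by $\xi$. Put $(x,t)=\mathbf z(\xi)$ and $\mathbf u=(\hat{\mathbf z}-\mathbf z(\xi))/\gamma$. By the definition of the costs,
$$\mathbf y(\xi,b)+\mathbf u\in Y\qquad\text{for every }b.$$
The anchor $\mathbf F(0)$ gives $u_1\ge0$, and the anchor $\mathbf F(R)$ gives $u_2\ge0$. Hence $\hat{\mathbf z}\ge\mathbf z(\xi)\ge\mathbf 0$. If $\hat z_1\ge R$, then $\hat{\mathbf z}\in X$. So assume $\hat z_1<R$.

Let $s=2u_1+u_2+\delta$. Since $F$ is 2-Lipschitz, every call $(y_j,v_j)$ of $\pi^k(\xi)$ satisfies
$$F(y_j)\le F(y_j+u_1)+2u_1\le v_j+s.$$
Let $(x_k,t_k)$ be the head of $\pi^k(\xi)$. The rule on $J_k$ now gives
$$F(x_k)\le t_k+\omega_ks.\tag{B.1}$$
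Next, the identity
$$(x,t)=\mathbf F(0)+\sum_k\bigl((x_k,t_k)-\mathbf F(\tau_{k-1})\bigr)$$
holds for pure rows by telescoping, and hence for $\xi$. In particular, the set $U=\bigcup_k[\tau_{k-1},x_k]$ has length $x$. Because $F'$ is nondecreasing,
$$F(x)=F(0)+\int_0^xF'\ \le\ F(0)+\int_UF'\ \le\ t+\omega s,\tag{B.2}$$
where the last step sums (B.1). Finally, $F$ has slope at most $-\frac12$ between $x$ and $\hat z_1$, and $\omega\le\gamma/8$. Therefore
$$F(\hat z_1)\le t+\omega s-\tfrac\gamma2u_1\le\hat z_2+\omega\delta-\tfrac\gamma4(u_1+u_2).\tag{B.3}$$
This proves the claim.

Iterating from $Y=X_0$ and $\delta=F(0)$ gives (3.2). If $\gamma<1$, both $X$ and $X_\infty$ are closed Hausdorff limits of $X_H$, so they coincide. ∎

For Theorem 5 we also need to know that an agent on the frontier must follow the rule.

**Lemma 7 (Rigidity).** *Under the hypothesis of Theorem 2, let $x$ be interior to $J_k$. Suppose $F$ has a kink at each endpoint of $J_k$ that lies in $(0,R)$. Let $\xi$ be a mixed action such that $\hat{\mathbf y}_b=(\mathbf F(x)-\mathbf r(\xi,b))/\gamma\in X$ for every $b$. Write $\hat{\mathbf y}_{(k,j)}=(y_j,v_j)$. Then $y$ is a minimizer in (3.1) at $x$. If $\Psi$ is strictly increasing in $v_j$, then $v_j=F(y_j)$.*

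*Proof.* Run the preceding argument with $Y=X$, $\delta=0$ and $\hat{\mathbf z}=\mathbf F(x)$. Inequality (B.3) forces $\mathbf u=\mathbf 0$. So $s=0$, and (B.1) and (B.2) are equalities.

Let $\lambda$ be a subgradient of $F$ at $x$. Equality in (B.2) says that
$$\int_{U\setminus[0,x]}(F'-\lambda)+\int_{[0,x]\setminus U}(\lambda-F')=0.$$
Both integrands are nonnegative. By the kinks, they are positive outside $J_k$. Thus $U$ and $[0,x]$ agree outside $J_k$ up to a null set. Comparing lengths gives $x_k=x$, and then $t_k=F(x)$.

Since $\mathbf u=\mathbf 0$, the points $(y_j,v_j)$ are the calls of $\pi^k(\xi)$. Hence $(x,y)\in D$ and
$$F(x)\ge\Psi(x,y,v)\ge\Psi\bigl(x,y,F(y_1),\dots,F(y_l)\bigr)\ge F(x).$$
Both conclusions follow. ∎

## C Proofs for Section 4

**Blocks.** A *block* is a convex $N$-Lipschitz function on $[0,N]$ that vanishes at both ends. Given blocks $f_0,\dots,f_{M-1}$, let $R=MN$. Let $P$ be the continuous function with $P(R)=0$ and slope $-\frac32+\frac i{2M}$ on $[iN,(i+1)N]$. Define
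$$F(iN+x)=P(iN+x)+\eta f_i(x),\qquad 0\le x\le N.\tag{C.1}$$
The term $\eta f_i$ changes slopes by at most $1/(8M)$. So $F$ is a frontier, with a kink between any two consecutive blocks.

Consider a rule that expresses one block in terms of calls to specified blocks. Substituting (C.1) turns it into a rule for $F$. The coefficients of the called values do not change, because $P$ is affine on each block and $\eta$ cancels. We may therefore state all rules in terms of blocks.

**Encoding a function of words.** Give the letter $\sigma$ the cell $[3+\sigma,4+\sigma]$. Put
$$\psi_\sigma(x)=3+\sigma+x/N,\qquad\psi_\varnothing=\mathrm{id},\qquad\psi_{\sigma w}=\psi_\sigma\circ\psi_w.$$
Let $g$ be the piecewise linear interpolant of $k(k-N)$ at $k=0,\dots,N$. Let $\beta(x)=\frac12\max\{0,1-|x-2|\}$. For $c:\Sigma^*\to[-1,1]$, define
$$\Lambda[c]=\sum_{w\in\Sigma^*}\epsilon^{|w|}\,\bigl(g+c(w)\beta\bigr)\circ\psi_w^{-1},$$
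where the term for $w$ is zero outside $\psi_w([0,N])$. Terms of equal length are supported on intervals with disjoint interiors, so the series converges uniformly.

**Lemma 8.**

1. *The function $\Lambda[c]$ is a block. Outside the interiors of the letter cells it equals $g+c(\varnothing)\beta$.*
2. *For each word $u$ there is a rational affine function $\lambda_u$, independent of $c$, such that*
$$\Lambda[c](\psi_ux)=\lambda_u(x)+\epsilon^{|u|}\Lambda[c(u\,\cdot)](x)\qquad(0\le x\le N).$$
3. *The map $\Lambda$ commutes with convex combinations and with pointwise maxima.*

*Proof.* We show by induction on $n$ that the sum over $|w|\le n$ is a block, for every $c$. The slope of $g+c(\varnothing)\beta$ rises by at least $1$ at each interior integer. On each letter cell we add a rescaled block. That copy is convex on the cell, vanishes at its ends, and has slopes at most $\epsilon N^2\le\frac12$ in absolute value. So the sum is convex. The first and last cells are untouched, so the extreme slopes are $\pm(N-1)$. Taking the limit proves part 1.

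For part 2, restrict the series to $\psi_u([0,N])$. Words that extend $u$ contribute the second term. Words incomparable with $u$ contribute zero. A proper prefix $u'$, with $u=u'u''$, contributes $\epsilon^{|u'|}g(\psi_{u''}x)$, because $\beta$ vanishes on letter cells. These contributions are affine in $x$, and their sum is $\lambda_u$.

For part 3, write
$$\Lambda[c]=\Lambda[0]+\sum_wc(w)\,\epsilon^{|w|}\,\beta\circ\psi_w^{-1}.$$
The tents $\beta\circ\psi_w^{-1}$ are nonnegative, and at most one is positive at any point. ∎

**Proof of Theorem 3.** Put $f_i=\Lambda[c_i]$ for $i\le m$. Set the three remaining blocks to zero, and define $F$ by (C.1). On the zero blocks, and on unit cells that are not letter cells, $F$ is a known rational affine function. These pieces have rules without calls.

For a letter cell, read (4.1) as a convex combination of the zero function, with weight $1-\kappa$, and the maximum, with weight $\kappa$. Lemma 8 gives
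$$f_i(\psi_\sigma x)=\lambda_\sigma(x)+\epsilon(1-\kappa)f_0(x)+\epsilon\kappa\max_{\alpha\in\mathcal D_{i\sigma}}\sum_{j,u}\alpha_{ju}\,\epsilon^{-|u|}\bigl(f_j(\psi_ux)-\lambda_u(x)\bigr).$$
All call positions are affine in $\psi_\sigma x$, so this is a rule whose polytope $D$ is a segment. At $x\in\{0,N\}$ the called values are $0$ and $\lambda_u(x)$, which are known rationals. Since $\kappa=\epsilon^2$ and $|u|\le2$, the weight is at most $2\epsilon$. The total weight is at most $2MN\epsilon\le\gamma/16$, so Theorem 2 applies.

Now set
$$x_{i,w}=iN+\psi_w(2),\qquad t_{i,w}=P(x_{i,w})+\eta\bigl(\lambda_w(2)+\epsilon^{|w|}g(2)\bigr).$$
Lemma 8 gives (4.3).

At the point $2$, the one-sided slopes of $g+c_i(w)\beta$ are $3-N+c_i(w)/2$ and $5-N-c_i(w)/2$. Hence $4-N$ is a subgradient, whatever $c_i(w)$ is. By Lemma 8 and (C.1), we can therefore compute a rational subgradient $-s$ of $F$ at $x_{i,w}$. Take $\mathbf p_{i,w}=(s,1)/(1+s)$.

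If the equations have a bounded number of terms, each $\Pi_k$ has bounded dimension and boundedly many defining inequalities. Its vertices can then be listed in polynomial time. There are at most $MN$ such polytopes. ∎

## D Proofs for Section 5

**Proof of Theorem 4.** We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). It gives $q\ge2$ and an integer polynomial $Q$ such that $n\in E$ exactly when $Q(n,k_1,\dots,k_{q-1})=0$ for some nonnegative integers $k_j$. Put $G=1-Q^2$. At integer points, $G>0$ exactly when $Q=0$. Let $\#w\in\mathbb N^q$ be the vector of letter counts of $w$.

Let $\mathcal M$ consist of all monomials of degree at most $2\deg Q$, together with their negatives. Take $\phi\in\mathcal M\cup\{G\}$. Adding one to any variable turns $\phi$ into a nonnegative integer combination of members of $\mathcal M$. Let the positive integer $L$ bound all these coefficient sums and all $|\phi(0)|$.

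Give each $\phi$ a register with $\rho_\phi=\phi(0)/L$. In its equation for $\sigma$, use the coefficients for variable $\sigma$ divided by $L$, with $u=\varnothing$. Put the remaining mass on register $0$. By induction,
$$c_\phi(w)=L^{-1}(\kappa/L)^{|w|}\phi(\#w).$$

Add a search register with $c_E(\varnothing)=0$ and
$$c_E(\sigma w)=\kappa\max\Bigl\{c_G(\sigma w),\ \frac1{q-1}\sum_{\sigma'\ne0}c_E(\sigma'\sigma w)\Bigr\}.$$
The infimum of $c_E$ over nonempty words is at least $\kappa$ times itself, so $c_E\ge0$.

Fix $n\ge1$, and consider the words $v0^n$ in which $v$ avoids the letter $0$. If $c_G$ is positive on one of them, then $c_E(0^n)>0$ by induction on $|v|$. Otherwise the supremum of $c_E$ over these words is at most $\kappa$ times itself, so it is zero. Thus
$$c_E(0^n)>0\ \text{ if }n\in E,\qquad c_E(0^n)=0\ \text{ otherwise}.\tag{D.1}$$
Apply Theorem 3, and take the target and prior belonging to the search register and the word $0^n$. Equation (4.3) gives all the stated equivalences.

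Taking $E$ to be the halting set and normalizing as in Section 2.2 proves co-r.e.-hardness. For membership, Lemma 1 shows that $\mathbf 0\notin X_\infty$ exactly when $\gamma^HC\mathbf 1\notin X_H$ for some finite $H$. Likewise, $\operatorname{val}>0$ exactly when $\operatorname{val}_H>\gamma^HC$ for some $H$. For each $H$ these are linear programs in the plan. ∎

### D.1 The game for Theorem 5

Choose disjoint r.e. sets $E,\tilde E$ of positive integers that no decidable set separates. For example, take the indices of the machines that output $0$, and those that output $1$, on their own index. Combine their stack systems over one alphabet, padding the polynomials with unused variables. Put
$$f=\Lambda[c_E],\qquad\tilde f=\Lambda[c_{\tilde E}],\qquad e_n=c_E(0^n),\qquad\tilde e_n=c_{\tilde E}(0^n),\qquad x_n=\psi_{0^n}(\tfrac32).$$
By (D.1), $\min\{e_n,\tilde e_n\}=0$ for every $n\ge0$.

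We now fill the three spare blocks. The first two are
$$f_{\min}(x)=\tfrac\kappa2\min\{f(y)+\tilde f(\tilde y):y,\tilde y\in[0,N],\ y+\tilde y=2x\},\qquad f_{\max}=\kappa\max\{f,\tilde f\}.$$
Both are convex, vanish at the ends, and are at least $-\kappa N\min\{x,N-x\}$. So they are $\kappa N$-Lipschitz blocks. Their definitions are rules of weight $\kappa$, with rational endpoint data.

**Lemma 9.**

1. *At every point $\psi_w(0)$ or $\psi_w(N)$, we have $f_{\min}=f_{\max}=\kappa\Lambda[0]$.*
2. *We have $f_{\min}(x_n)=\kappa\Lambda[0](x_n)$. The minimizer at $x_n$ must have $y=\psi_{0^n}(1)$ if $n\in E$, and $y=\psi_{0^n}(2)$ if $n\in\tilde E$.*
3. *We have $f(x_n)-\tilde f(x_n)=\epsilon^n(e_n-\tilde e_n)/4$.*

*Proof.* Let $x$ be one of the points in part 1. On one side of $x$, both $f$ and $\tilde f$ locally agree with $\Lambda[0]$. They therefore share a subgradient at $x$, so $y=\tilde y=x$ is a minimizer.

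For part 2, write $y=\psi_{0^n}(\frac32+\theta)$ and $\tilde y=\psi_{0^n}(\frac32-\theta)$. The objective is convex in $\theta$. For $|\theta|\le\frac12$, Lemma 8 shows that it equals
$$2\Lambda[0](x_n)+\tfrac12\epsilon^n\bigl(e_n(\tfrac12+\theta)+\tilde e_n(\tfrac12-\theta)\bigr).$$
Its slope is $\epsilon^n(4-e_n/2)>0$ just beyond $\frac12$, and $-\epsilon^n(4-\tilde e_n/2)<0$ just before $-\frac12$. So all minimizers lie in $[-\frac12,\frac12]$, and part 2 follows. Part 3 holds because $\beta(\frac32)=\frac14$. ∎

The last block forces play through $x_0,x_1,\dots$ in turn. Fix $\chi\in\{0,1\}$ and put $\phi=f_{\min}+\chi f_{\max}$, which is a block. For a block $\zeta$, let $Z\zeta$ be $\zeta\circ\psi_0$ minus the affine function that agrees with it at $0$ and $N$. Then $Z\zeta$ is again a block. Let $T$ be the piecewise linear function through $(0,0)$, $(\frac32,-1)$ and $(N,0)$. Define
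$$f_{\rm walk}=T+\sum_{n\ge0}\kappa^{n+1}Z^n\phi .$$
The series has Lipschitz constant at most $\kappa N/(1-\kappa)<1/N$. Hence $f_{\rm walk}$ is a block whose unique minimizer is $x_0=\frac32$. Since $ZT=0$,
$$f_{\rm walk}(x)=T(x)+\kappa f_{\min}(x)+\chi\kappa f_{\max}(x)+\kappa f_{\rm walk}(\psi_0x)-\kappa\ell(x),\tag{D.2}$$
where $\ell$ is affine with $\ell(0)=f_{\rm walk}(3)$ and $\ell(N)=f_{\rm walk}(4)$.

We check that these two numbers are rational. The value $Z^n\phi(x)$ depends only on $\phi$ at $\psi_{0^n}(0)$, $\psi_{0^n}(N)$ and $\psi_{0^n}(x)$. Also, $Z^n\Lambda[0]=\epsilon^n\Lambda[0]$ by Lemma 8. Since $3=\psi_0(0)$ and $4=\psi_0(N)$, part 1 of Lemma 9 gives
$$Z^n\phi(x)=(1+\chi)\kappa\epsilon^ng(x)\qquad(x\in\{3,4\}).$$
The series is therefore geometric with a rational sum. When $\chi=0$, part 2 of Lemma 9 gives the same formula at $x=\frac32$, so $f_{\rm walk}(x_0)$ is rational too.

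Thus (D.2) is a rule of weight at most $3\kappa$. The three new rules add at most $5\kappa\le\gamma/16$ to the total weight. Theorem 2 gives a game with $X_\infty=X(F)$.

Let $\mathbf w_n$ be the frontier point at position $x_n$ of the block $f_{\rm walk}$. Let $b_{\rm walk},b_{\min},b_{\max}$ be the columns for the calls in (D.2). Let $-s$ be the slope of $P$ on this block, and put $\mathbf p^\star=(s,1)/(1+s)$. Then $\mathbf w_0$ is the unique minimizer of $\mathbf p^\star\cdot\mathbf z$ on $X_\infty$.

### D.2 Proof of Theorem 5

**The agent.** Suppose a computable policy guarantees $\mathbf w_0$. Take the computable plan $\xi$ from Lemma 1, and define residual targets by
$$\hat{\mathbf z}(\varnothing)=\mathbf w_0,\qquad\hat{\mathbf z}(b_1\cdots b_h)=\bigl(\hat{\mathbf z}(b_{<h})-\mathbf r(\xi(b_{<h}),b_h)\bigr)/\gamma .$$
They are uniformly computable. Each lies in $X_\infty$, since the continuation plan guarantees it.

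Lemma 7 applies to the three new rules, because each covers a whole block. By induction, the residual after $n$ plays of $b_{\rm walk}$ is $\mathbf w_n$. After one further play of $b_{\min}$, it is the frontier point at position $x_n$ of the block $f_{\min}$. Now let the opponent play the column for the call $f(y)$. The first coordinate of the new residual gives a minimizer $y$ at $x_n$.

By Lemma 9, $\psi_{0^n}^{-1}(y)$ equals $1$ for $n\in E$ and $2$ for $n\in\tilde E$. Compute this number within $\frac14$ and compare the result with $\frac32$. This separates $E$ from $\tilde E$, a contradiction.

With $\chi=0$ the point $\mathbf w_0$ is rational, and moving it to $\mathbf 0$ proves part 1. With $\chi=1$, every optimal policy of the agent in $\Gamma(\mathbf p^\star)$ guarantees $\mathbf w_0$, so none is computable.

**The opponent: one step.** Take $\chi=1$. Suppose an opponent strategy is optimal for weights $\mathbf p\ge\mathbf 0$. Let $\pi\in\Pi_k$ be a tight point whose head minimizes $\mathbf p\cdot\mathbf z$ on $X_\infty$. Let $p_i^b$ be $p_i$ times the probability that type $i$ first plays $b$, so that $\sum_b\mathbf p^b=\mathbf p$.

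The agent can play a row $a$ and then, after seeing $b$, play optimally for $\mathbf p^b$. This costs at most
$$\mathcal L(a)=\mathbf p\cdot\mathbf z(a)-\gamma\sum_b\bigl(\mathbf p^b\cdot\mathbf y(a,b)-\operatorname{val}(\mathbf p^b)\bigr).$$
Hence $\mathcal L(a)\ge\operatorname{val}(\mathbf p)$ for every row. The formula extends to an affine function on $\Pi_k$, with the same lower bound. At $\pi$, the first term equals $\operatorname{val}(\mathbf p)$ and every summand is nonnegative. We draw three conclusions.

1. The point $\pi$ minimizes $\mathcal L$ on $\Pi_k$.
2. For each column $b=(k,j)$, the $j$-th call of $\pi$ minimizes $\mathbf p^b\cdot\mathbf z$ on $X_\infty$.
3. Let $a$ be a vertex of the smallest face containing $\pi$. Then $\mathcal L(a)=\operatorname{val}(\mathbf p)$. So the opponent's continuation after $(a,b)$ is optimal for $\mathbf p^b$, since otherwise the agent could pay less than the value.

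**The opponent: following the walk.** Let $\pi_n$ be the tight point of rule (D.2) with head $\mathbf w_n$. All its positions lie in $(0,R)$, so the bounds on $t$ and the $v_j$ are slack. The bounds on $x$ are slack as well. Two inequalities remain, one for each linear piece of $T$. Both are active at $\pi_0$, and only the right-hand one is active at $\pi_n$ for $n\ge1$. Choose a vertex $a^\circ$ of the smallest face containing $\pi_0$. It belongs to the smallest face containing each $\pi_n$.

At $\pi_n$ we may change any one $v_j$ by a small amount $\theta$ of either sign, provided we change $t$ by $\kappa\theta$. By conclusion 1, $\gamma p_2^b=\kappa p_2$ for each of the three columns of (D.2).

Now take any optimal strategy in $\Gamma(\mathbf p^\star)$. Consider the history consisting of $n$ copies of $(a^\circ,b_{\rm walk})$ followed by $(a^\circ,b_{\max})$. Applying conclusions 1–3 at each step shows that the continuation is optimal for the resulting weights $\mathbf p$. These weights have $p_2=(\kappa/\gamma)^{n+1}p_2^\star$, and the frontier point at position $x_n$ of the block $f_{\max}$ minimizes $\mathbf p\cdot\mathbf z$.

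Apply conclusion 1 to the rule for $f_{\max}$, and let $b$ be the column that calls $f$.

- If $n\in E$, then by Lemma 9 only that branch of the maximum is active. The same perturbation gives $\gamma p_2^b=\kappa p_2$.
- If $n\in\tilde E$, that branch is inactive. Its called value can then move in both directions on its own, which gives $p_2^b=0$.

Consequently, against the constant row $a^\circ$, type 2 plays the sequence $b_{\rm walk}^n\,b_{\max}\,b$ with probability $(\kappa/\gamma)^{n+2}$ if $n\in E$, and with probability $0$ if $n\in\tilde E$. A computable strategy would let us separate the two sets. Normalizing $\mathbf p^\star$ to the fair prior proves part 2. ∎

## E Proof for Section 6

**Proof of Theorem 6.** We prove membership and hardness separately.

**Membership.** For $H$ rounds, an alternating machine guesses a mixed action with polynomially many bits and then branches universally over $b$. It accepts if the accumulated discounted cost is at most $\mathbf z+\delta\mathbf 1$.

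If $\mathbf z\in X_H$, rounding the plan from Lemma 1 shows that the machine accepts. If it accepts, its guesses form a plan that guarantees $\mathbf z+\delta\mathbf 1$. Alternating polynomial time equals PSPACE (Chandra, Kozen and Stockmeyer, 1981). For the infinite horizon, truncate where $\gamma^HC\le\delta/3$, and run the machine with target $\mathbf z+\frac\delta3\mathbf 1$ and accuracy $\delta/3$.

**Hardness.** Take a quantified Boolean formula $\mathsf Q_1w_1\cdots\mathsf Q_nw_n\,\varphi$, where $\varphi$ is built from literals by binary conjunctions and disjunctions. We build a stack system over $\{0,1\}$ whose values are all nonpositive. Zero will mean true, and a negative value will mean false. A maximum is then a disjunction, and an average is a conjunction.

All $\rho_i$ are zero except $\rho_\bot=-1$. The registers are as follows.

- **False.** Set $c_\bot(\sigma w)=\kappa c_\bot(w)$.
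- **Letter tests.** Set $c_{1,e}(\sigma w)=\kappa c_0(w)$ if $\sigma=e$, and $\kappa c_\bot(w)$ otherwise. For $2\le k\le n$, set $c_{k,e}(\sigma w)=\kappa c_{k-1,e}(w)$. On the word $w_n\cdots w_10$, the register $c_{n-k+1,e}$ tests whether $w_k=e$.
- **Gates.** A gate's value at $\sigma w$ is $\kappa$ times the maximum, or the average, of its two inputs at $\sigma w$.
- **Quantifiers.** A quantifier's value at $\sigma w$ is $\kappa$ times the maximum (for $\exists$) or the average (for $\forall$) of the next register at $0\sigma w$ and $1\sigma w$. After $\mathsf Q_n$, the next register is the output of $\varphi$.

Let $i$ be the register of $\mathsf Q_1$, evaluated at the one-letter word $0$. Every chain of references reaches register $0$ or the empty word within $n'=2n+|\varphi|+1$ steps. By induction, $c_i(0)=0$ if the formula is true, and $c_i(0)\le-(\kappa/2)^{n'}$ if it is false.

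Each equation has at most two terms, so Theorem 3 produces a game in polynomial time. Put
$$\Delta=\tfrac\eta2\,\epsilon\,(\kappa/2)^{n'},\qquad\mathbf z=\mathbf z_{i,0}-(0,\Delta),\qquad\delta=\Delta/4.$$
Choose $H$ with $8^{-H}F(0)<\Delta/4$. It is polynomially bounded, and all the other numbers have polynomially many bits.

If the formula is false, then $\mathbf z\in X(F)\subseteq X_H$. If it is true, then $F(z_1)=z_2+\Delta$. In that case $\mathbf z+\delta\mathbf 1\in X_H$ would give, by (3.2) and the Lipschitz bound,
$$\Delta\le3\delta+8^{-H}F(0)<\Delta,$$
which is impossible. The same argument applies to $X_\infty=X(F)$. Since PSPACE is closed under complement, the problem is PSPACE-hard.

Finally, let $\mathbf p=\mathbf p_{i,0}$. If the formula is false, then $\operatorname{val}_H(\mathbf p)\le\mathbf p\cdot\mathbf z$. If it is true, Theorem 3 and (3.2) give $\operatorname{val}_H(\mathbf p)>\mathbf p\cdot\mathbf z+\frac34p_2\Delta$. So computing the value is PSPACE-hard as well. ∎
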